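# Blind Community Detection from a Few Excited Nodes: The Sample Complexity Is a Staircase in the Excitation Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown filter on an unobserved graph with $N$ nodes is excited at $R\ll N$ nodes, and $L$ noisy outputs are recorded. We ask how large $L$ must be, as a function of $R$, for the communities to be recoverable. For a two-community stochastic block model whose degree $d$ and excitation rank $R$ are powers of $N$, the answer has order
$$\min\{N^2/R,\ d^{2k}\log N\},\qquad k=\lceil\log_d(N/R)\rceil .$$
This is a staircase of ramps, plateaus and polynomial jumps. On the ramps we find the exact limiting error rate. On the plateaus, random guessing gives way to exact recovery within a constant factor of $L$. We locate this transition exactly in a range that includes all $d\ge N^{2/5}$. One polynomial-time method, which knows no model parameter, attains these limits. Wherever the constant is exact, not observing the excitations multiplies the sample size by an explicit factor that does not depend on $R$.

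## 1 Introduction

In many networks one can measure the state of every node but cannot see the edges. Graph signal processing models such measurements as outputs of a graph filter, and *blind community detection* seeks the communities from these outputs alone. Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [1] posed this problem for excitations of low rank $R$. One of their examples is a seller who can vary prices for only $R$ consumers. They analyzed spectral clustering of the sample covariance (BlindCD), and a boosted version that uses the latent excitation variables.

Later guarantees for block models assume white, full-rank excitation, either on one graph [2] or on a fresh graph for each sample [3]. Recovery from gossip dynamics with stubborn agents is studied in [4]. Lower bounds on the sample size are known for models in which every node has its own randomness [5, 6]. None of these results says how many extra experiments compensate for having fewer excited nodes.

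This paper determines that trade-off, with matching upper and lower bounds. To our knowledge these are the first such bounds for low-rank excitations. The governing quantity is the distance $k$ from a typical node to the nearest excited node. For the pricing model, the bounds of [1] are informative only when $k=1$ and the latent variables are observed. We treat every $k$, with or without these variables.

Several ingredients are borrowed. Thresholding a covariance before a spectral step comes from sparse PCA [7], and our threshold scan follows higher criticism [8]. The constant on the plateaus is the detection boundary of Ingster [9] and Donoho and Jin [8], which also governs sparse regression [10]. The block means of walk counts appear in [11]. The final refinement is a generalized power method [12], and reducing a lower bound to a single node is standard [13].

Sections 2 and 3 set up the model. Section 4 presents the method and the main theorem. The proofs are in the appendices.

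**Notation** — $\|\cdot\|_2$ is the Euclidean or spectral norm, $\odot$ is the entrywise product, and $X_{\mathcal{UI}}$ is a submatrix. $\Phi$ is the standard normal distribution function. Limits are as $N\to\infty$, and "w.h.p." means with probability tending to one. The letter $c$ is a positive constant that may change, and $\tilde O$ hides powers of $\log N$.

## 2 Preliminaries

### 2.1 Graph and Graph Filter

The nodes $V=[N]$ have independent uniform labels $x_i\in\{\pm1\}$. Given the labels, the edges of $G$ are independent with probabilities $\frac dN(1+\lambda x_ix_j)$, where $\lambda\in(0,1)$. With $A$ the adjacency matrix, the shift operator is $S=A/d$ and the filter is
$$H=h(S),\qquad h(u)=\sum_{t\ge0}h_tu^t .$$
The series has radius of convergence greater than one. Set $H=0$ on the event, of vanishing probability, that $h(S)$ diverges. We write $h_{\ge j}(u)=\sum_{t\ge j}h_tu^t$. The error rate of an estimator $\hat x$ is
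$$P_e=\mathbb E\,\min_{\pm}\tfrac1N\#\{i:\hat x_i\ne\pm x_i\}.$$

### 2.2 Sparse Mixtures

Define
$$r_*(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta\le\frac34,\\ (1-\sqrt{1-\beta})^2,&\frac34<\beta<1.\end{cases}$$

**Fact 1** ([8, 9]). *If $0<r<r_*(\beta)$, the law of $R$ independent draws from $(1-R^{-\beta})\mathcal N(0,1)+R^{-\beta}\mathcal N(\sqrt{2r\log R},1)$ is at total variation distance $o(1)$ from $\mathcal N(0,I_R)$.*

## 3 Graph Signal Model

The set $\mathcal I$ of *sources* is a uniformly random set of $R$ nodes, and $\mathcal U=V\setminus\mathcal I$. Let $B$ consist of the columns of the identity indexed by $\mathcal I$. We observe
$$y^\ell=HBz^\ell+w^\ell,\qquad \ell=1,\dots,L, \tag{1}$$
with independent $z^\ell\sim\mathcal N(0,I_R)$ and $w^\ell\sim\mathcal N(0,\sigma^2I_N)$. In the *blind* setting nothing else is observed. In the *informed* setting the excitations $Bz^\ell$ are observed too.

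**Assumption 1.** The quantities $\lambda$, $\sigma>0$ and $h$ are fixed, and $h_0\neq0$. Moreover $d=N^\delta$ and $R=\lfloor N^\rho\rfloor$, where $\delta,\rho\in(0,1)$ are fixed and $(1-\rho)/\delta$ is not an integer.

**Example 1 (Pricing).** In the pricing experiments of [1], $B$ is as above and the filter is a resolvent of $A$. After scaling, $h(u)=1/(1-\vartheta u)$ with $0<\vartheta<1$.

**Example 2 (Diffusion).** The heat kernel is $h(u)=e^{\vartheta(u-1)}$ with $\vartheta>0$.

Put
$$k=\Big\lceil\frac{1-\rho}{\delta}\Big\rceil,\qquad m=\frac{Rd^k}{N},\qquad \beta=\frac{1-k\delta}{\rho}.$$
Then $m\sim R^{1-\beta}$ and $N^c\le m\le dN^{-c}$. We speak of a **ramp** if $\beta<1/2$, so that $m\gg\sqrt R$. We speak of a **plateau** if $\beta>1/2$, so that $m\ll\sqrt R$.

## 4 Blind Community Detection from Few Sources

We begin with some intuition. A typical node has no source closer than $k$. It has about $m$ paths of length $k$ to sources, and a fraction $(1+\lambda^k)/2$ of them end in its own community. Each path adds a term of order $d^{-k}$ to the covariance of its endpoints.

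The label can therefore be read in two ways. Summing the node's $R$ covariances with the right signs needs $L\asymp N^2/R$. Counting the unusually large ones needs $L\asymp d^{2k}\log N$. In both cases, the few node–source pairs closer than $k$ have much larger covariances, which must be capped.

> **Algorithm 1.**
>
> 1. Compute $\widehat C=\frac1L\sum_\ell y^\ell(y^\ell)^\top$. Declare $i$ a source if $\widehat C_{ii}$ exceeds the average of the largest and smallest diagonal entries.
> 2. Set $T=\sqrt L\,\widehat C_{\mathcal{UI}}$ and $\Pi=I_R-\mathbf 1\mathbf 1^\top/R$. In the informed setting, use $z^\ell$ in place of $y^\ell_{\mathcal I}$.
> 3. If $LR\ge N^2/\log N$, clip the entries of $T$ to $[-\log N,\log N]$ to get $M$. Label $\mathcal U$ by the signs of the top left singular vector of $M\Pi$. Label $\mathcal I$ arbitrarily and stop.
> 4. Otherwise, for each integer $1\le b\le\log N$, form $M$ by applying $\psi_b(u)=\min\{1,(|u|-b)_+\}$ to the entries of $T$. Keep the largest $b$ such that
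> $$\tfrac RN\|M\Pi\|_2^2\ge e^{\sqrt{\log N}}\,(1+\mathbf 1^\top M\mathbf 1/N). \tag{2}$$
> If there is none, return arbitrary labels.
> 5. Let $\hat x_{\mathcal I}$ be the signs of the top right singular vector of $M\Pi$. Repeat $\lceil\log_2N\rceil$ times: $\hat x_{\mathcal U}\leftarrow\operatorname{sign}(M\Pi\hat x_{\mathcal I})$, then $\hat x_{\mathcal I}\leftarrow\operatorname{sign}(\Pi M^\top\hat x_{\mathcal U})$.

### 4.1 Performance Analysis

Let $\bar\sigma^2=\sigma^2(1+\sigma^2/h_0^2)$ in the blind setting and $\bar\sigma^2=\sigma^2$ in the informed setting. Define
$$L_\star=\begin{cases}\dfrac{\bar\sigma^2}{h_{\ge k}(\lambda)^2}\,\dfrac{N^2}{R}&\text{on a ramp},\\[3mm] \dfrac{2r_*(\beta)\,\bar\sigma^2}{h_k^2}\,d^{2k}\log R&\text{on a plateau}.\end{cases} \tag{3}$$
We assume that the relevant denominator is nonzero, as it is in both examples. Let $J=1$ if $k=1$, and $J=\lfloor\delta/(1-\rho-(k-1)\delta)\rfloor$ otherwise. On a plateau, put
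$$\tau_0=1\ \text{ if }J=1,\qquad \tau_0=\frac{\beta-1/2}{J\,r_*(\beta)}\ \text{ if }J\ge2 .$$

**Theorem 1.** *Let Assumption 1 hold and let $L/L_\star\to\tau\in(0,\infty)$, in either setting.*

1. *On a ramp, Algorithm 1 has $P_e\to\Phi(-\sqrt\tau)$, and every estimator has $\liminf P_e\ge\Phi(-\sqrt\tau)$.*
2. *On a plateau with $\tau>1$, Algorithm 1 returns $\pm x$ w.h.p.*
3. *On a plateau with $\tau<\tau_0$, every estimator has $P_e\to1/2$.*

*The lower bounds hold even for estimators that know $\mathcal I$, $h$, $d$, $\lambda$ and $\sigma$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Since samples can be discarded, the optimal error rate tends to $1/2$ if $L\ll L_\star$ and to $0$ if $L\gg L_\star$. No low-pass condition is needed.

**Example 3.** For $d=N^{2/5}$ the staircase is as follows.

| $\rho=\log_NR$ | $k$ | regime | order of $L_\star$ |
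|---|---|---|---|
| $(0,1/5)$ | 3 | ramp | $N^2/R$ |
| $(1/5,2/5)$ | 2 | plateau | $N^{8/5}\log N$ |
| $(2/5,3/5)$ | 2 | ramp | $N^2/R$ |
| $(3/5,1)$ | 1 | plateau | $N^{4/5}\log N$ |

Along a plateau, polynomially more sources save only a constant factor. In contrast, the exponent of $L_\star$ falls from $7/5$ to $4/5$ as $\rho$ crosses $3/5$. For $\rho>4/5$, exact recovery needs fewer than $R$ samples, so the least squares problem that starts the boosted method of [1] is underdetermined.

**Sharpness.** We have $J=1$ exactly when $k=1$ or $m=o(\sqrt d)$. A plateau with $J\ge2$ has $k\ge2$ and $1-k\delta>\rho/2>\delta/2$, which forces $\delta<2/5$. On such plateaus we determine the transition only up to the constant $\tau_0$. In all other cases of the theorem (3) is exact, and not observing the excitations costs precisely the factor $1+\sigma^2/h_0^2$.

**Comparison with [1].** The bounds there are controlled by
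$$\eta\,\|V_{N-K}^\top BQ_K\|_2\,\|(V_K^\top BQ_K)^{-1}\|_2 .$$
Here $\eta$ is the low-pass coefficient, $V_K$ holds the $K=2$ leading eigenvectors, and $Q_K$ has orthonormal columns. For random sources $\mathbb E\|V_K^\top B\|_F^2=KR/N$, so this product has order at least $\eta\sqrt{N/R}$.

In Example 1, $\eta$ has constant order before boosting and order $d^{-1/2}$ after. The product can thus be small only with boosting and $k=1$. Boosting removes a multiple of the identity from the filter. The factor $h_{\ge k}(\lambda)$ in (3) shows that on a ramp an optimal method in effect removes the first $k$ Taylor terms. Clipping does this without knowing $h$ or $k$.

## 5 Conclusions

With localized excitations, the cost of blind community detection is set by the distance from a typical node to the sources. A nonlinear transform of the cross-covariance, followed by a spectral step, has optimal sample complexity. The constant for $J\ge2$ remains open, as do the boundary cases $\beta=1/2$ and $(1-\rho)/\delta\in\mathbb Z$. We have not treated Laplacian shifts, logarithmic degrees or more than two communities.

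## Appendix A: Estimates on the Graph

We use two elementary bounds. If $X$ has absolute row sums at most $a$ and absolute column sums at most $a'$, then $\|X\|_2\le\sqrt{aa'}$ (the Schur test). If $\Omega$ is a 0/1 matrix with at most $a$ ones per row, Cauchy–Schwarz gives
$$\|\Omega\odot X\|_2\le\sqrt a\,\|X\|_2. \tag{4}$$

Let $V_\pm,\mathcal I_\pm,\mathcal U_\pm$ be the subsets with label $\pm1$, and put
$$\bar S_t=\frac{\mathbf 1\mathbf 1^\top+\lambda^txx^\top}{N},\qquad H_j=\sum_{t\ge j}h_tS^t,\qquad \bar H_j=\sum_{t\ge j}h_t\bar S_t .$$
All statements in this appendix hold w.h.p., uniformly over nodes. The scalar and matrix Bernstein inequalities [14] give $\mathbf 1^\top x=\tilde O(\sqrt N)$, $\mathbf 1^\top x_{\mathcal I}=\tilde O(\sqrt R)$ and
$$\|S\mathbf 1-\mathbf 1\|_\infty+\|Sx-\lambda x\|_\infty+\|S-\bar S_1\|_2=\tilde O(d^{-1/2}). \tag{5}$$
In particular, the largest row sum of $S$ is at most some $\Lambda=1+o(1)$ with $\Lambda\geq1$.

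**Lemma 1.** *For fixed $j\ge1$, each of $S^j-\bar S_j$ and $H_j-\bar H_j$ is a matrix of norm $\tilde O(d^{-j/2})$ plus a matrix with entries $\tilde O(d^{-1/2}/N)$. There is a constant $t_0>k$ such that $S^t$ has entries $O(\Lambda^t/N)$ for all $t\ge t_0$.*

*Proof.* With $\Xi=S-\bar S_1$,
$$S^t=\Xi^t+\sum_{i=0}^{t-1}S^{t-1-i}\bar S_1\Xi^i .$$
Both $S$ and $\Xi$ have bounded absolute row sums, and $\Xi\mathbf 1$ and $\Xi x$ have entries $\tilde O(d^{-1/2})$. So for fixed $t$, the terms with $i\ge1$ have entries $\tilde O(d^{-1/2}/N)$. By (5), the term $i=0$ equals $\bar S_t$ up to the same error.

Choose $t_0>k$ with $d^{t_0/2}\ge N^2$. Then $S^{t_0}-\bar S_{t_0}$ has entries $\tilde O(d^{-1/2}/N)$, which gives the last claim. The matrices $S\bar S_t-\bar S_{t+1}$ have entries of that size too. By induction, $S^t-\bar S_t$ has entries $t\Lambda^t\tilde O(d^{-1/2}/N)$ for all $t\ge t_0$. Summing against the geometrically decaying $h_t$ finishes the proof. ∎

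Since $d^{-k}=R/(Nm)$ and $m\le d$, Lemma 1 implies
$$\begin{gathered}\|S^jB\|_2=\tilde O(d^{-j/2})\quad(j<k),\qquad \|HB-h_0B\|_2\le N^{-c},\\ \|(S^k-\bar S_k)B\|_2+\|(H_k-\bar H_k)B\|_2=\tilde O(d^{-k/2})\le N^{-c}\sqrt{R/N}.\end{gathered} \tag{6}$$

Let $P_j(u,v)$ count the self-avoiding paths of length $j$ from $u$ to $v$, and let $P_j(u,\mathcal X)=\sum_{v\in\mathcal X}P_j(u,v)$.

A pair $(v,s)\in\mathcal U\times\mathcal I$ is *near* if its distance is less than $k$. Let $\Omega$ be the indicator matrix of near pairs. A pair is *regular* if its distance exceeds $k$, or if its distance is $k$ and it has a unique shortest path, with no interior source. Other pairs are *irregular*.

**Lemma 2.** *Let $j\ge1$ be fixed.*

*(a) $P_j(u,v)=\tilde O(1+d^j/N)$ and $P_j(u,\mathcal I)=\tilde O(1+Rd^j/N)$. The matrix $\Omega$ has $\tilde O(1)$ ones per row and $O(d^{k-1})=o(N/R)$ ones per column.*

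*(b) $P_j(u,V_\pm)=\frac12d^j(1\pm\lambda^jx_u)+\tilde O(d^{j-1/2})$. On a plateau, $P_k(u,\mathcal I_\pm)=\frac12m(1\pm\lambda^kx_u)+\tilde O(\sqrt m)$.*

*(c) On a plateau, there are $\tilde O(1)$ irregular pairs per row and $\tilde O(N/R)$ per column. A uniformly random $v\in\mathcal U$ is w.h.p. in none.*

*Proof.* Condition on $x$ and $\mathcal I$. The Kim–Vu inequality [15] applies to a multilinear polynomial $f$ of fixed degree in the edge indicators, with nonnegative coefficients. If all its partial derivatives of order at least one have expectation at most $a$, then $|f-\mathbb Ef|=\tilde O(\sqrt{a(a+\mathbb Ef)})$ with probability $1-O(N^{-3})$.

Take $f=P_j(u,\mathcal X)$. Fixing $i$ edges of a path, with $1\le i<j$, fixes at least $i$ of its $j-1$ interior vertices. The corresponding derivative has expectation $O(|\mathcal X|d^{j-i}/N)$, so $a=O(1+|\mathcal X|d^{j-1}/N)$. Also, for $u\ne v$,
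$$\mathbb EP_j(u,v)=\frac{d^j}{N}\big(1+\lambda^jx_ux_v+\tilde O(N^{-1/2})\big).$$
Together with the degree bound (5), this proves (a) and (b).

For (c), let $a_j$ count the nodes at distance $j$ from $u$ with at least two shortest paths to $u$. In a breadth-first search from $u$, such a node has a parent counted by $a_{j-1}$, or has two parents. Given the first $j-1$ layers, unexplored nodes have two parents independently with probability $O(d^{2j}/N^2)$. Hence $a_j\le2da_{j-1}+\tilde O(1+d^{2j}/N)$, and
$$a_k=\tilde O(d^{k-1}+d^{2k}/N)=\tilde O\big((m/d+m^2/R)N/R\big)\le N^{1-c}/R .$$
As $\mathcal I$ is uniform, these nodes include $\tilde O(1)$ sources for every $u$, and none for a typical $u$.

Next split a path of length $k$ at an interior source. By (a), such paths number $\tilde O(1)$ per row and $\tilde O(d^{k-1})$ per column. Finally, only $o(N)$ nodes belong to a near pair, and the other nodes have no such path. ∎

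Fix $\gamma\in(0,1)$ with $|h_t|+\sum_i|h_ih_{t-i}|=O(\gamma^t)$, and put $W=\sum_{t\ge0}\gamma^tS^t$. Let $e_{uv}=\sum_{t>k}\gamma^t(S^t)_{uv}$ if $u,v$ are at distance at least $k$, and $e_{uv}=0$ otherwise.

**Lemma 3.** *The matrix $W-I$ has entries $O(1/d)$ and row sums $O(1)$. Moreover $e_{uv}=\tilde O(d^{-k-1}+1/N)$ and $\sum_{s\in\mathcal I}e_{us}=\tilde O(R/N)$.*

*Proof.* For $t\ge1$, $S^t$ has entries at most $\Lambda^{t-1}/d$ and row sums at most $\Lambda^t$. This gives the first claim.

Loop erasure writes a walk as a path with a closed walk attached at each vertex. There are at most $(2d)^{i-1}$ closed walks of length $i\ge1$ at a given vertex. So for fixed $t$, the walks of length $t$ that erase to length $j<t$ number $O(d^{t-j-1}P_j(u,v))$. Using Lemma 1 for $t\ge t_0$,
$$e_{uv}=O\Big(d^{-k-1}P_k(u,v)+\sum_{k<j<t_0}d^{-j}P_j(u,v)+\frac1N\Big).$$
Now apply Lemma 2(a). ∎

## Appendix B: Proof of the Upper Bounds

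Condition on $(x,A,\mathcal I)$ satisfying Appendix A. The covariance $C=HBB^\top H+\sigma^2I$ has eigenvalues between two positive constants. For $v\in\mathcal U$ and $s\in\mathcal I$, a walk $(u_0,\dots,u_t)$ from $v$ to $s$ contributes $d^{-t}\sum_{i:u_i\in\mathcal I}h_ih_{t-i}$ to $C_{vs}$. Lemmas 2 and 3 therefore give
$$\begin{aligned}&C_{vv}=\sigma^2+O(1/d),\qquad C_{ss}=h_0^2+\sigma^2+O(1/d),\\ &C_{vs}=\tilde O(d^{-k}+1/N)\quad\text{unless $(v,s)$ is near},\\ &C_{vs}=h_0h_kd^{-k}P_k(v,s)+O(e_{vs})\quad\text{if $(v,s)$ is regular}.\end{aligned} \tag{7}$$
Since $L\ge N^c$, Step 1 finds $\mathcal I$ w.h.p. The algorithm uses Step 3 on a ramp and Steps 4–5 on a plateau. Put $\nu=\sigma\sqrt{h_0^2+\sigma^2}=|h_0|\bar\sigma$.

We write the proof for the blind setting. In the informed setting, let $C$ be the covariance of $(y_{\mathcal U},z)$. It is again well conditioned, with $C_{\mathcal{UI}}=H_{\mathcal{UI}}$ and $C_{\mathcal{II}}=I$. The same proof applies with $\nu=\sigma$, with $H_{\mathcal{II}}$ replaced by $I$, and with the factors $h_0$ and $h_0^2+\sigma^2$ replaced by $1$.

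### B.1 Ramps

Write $H=H_k+H^-$. Then
$$C_{\mathcal{UI}}=(H_k)_{\mathcal{UI}}H_{\mathcal{II}}+H^-_{\mathcal{UI}}(H_k)_{\mathcal{II}}+H^-_{\mathcal{UI}}H^-_{\mathcal{II}} .$$
By (6), the first two terms sum to $h_0(\bar H_k)_{\mathcal{UI}}$ up to an error of norm $N^{-c}\sqrt{R/N}$. The third is a combination of products $(S^t)_{\mathcal{UI}}(S^{t'})_{\mathcal{II}}$ with $t,t'<k$. Such a product is supported on near pairs if $t+t'<k$, and has norm $\tilde O(d^{-k/2})$ otherwise. Thus, off the near pairs, $\sqrt L\,C_{\mathcal{UI}}$ agrees with $\sqrt L\,h_0(\bar H_k)_{\mathcal{UI}}+E$, where $\|E\|_2\le N^{1/2-c}$.

The entries of $Z=T-\sqrt L\,C_{\mathcal{UI}}$ are $O(\sqrt{\log N})$ w.h.p. Off the near pairs, (7) gives $\sqrt L\,C_{vs}=\tilde O(\sqrt R/m+R^{-1/2})=o(1)$, so no clipping occurs there. Hence
$$M-\sqrt L\,h_0(\bar H_k)_{\mathcal{UI}}-Z$$
equals $E-\Omega\odot E$ plus a matrix supported on near pairs with entries $O(\log N)$. By (4), Lemma 2(a) and the Schur test, its norm is $o(\sqrt N)$.

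Next,
$$Z=H_{\mathcal{UI}}\frac1{\sqrt L}\sum_\ell\big(z^\ell(y_{\mathcal I}^\ell)^\top-\mathbb E\,z^\ell(y_{\mathcal I}^\ell)^\top\big)+\frac1{\sqrt L}\sum_\ell w_{\mathcal U}^\ell(y^\ell_{\mathcal I})^\top .$$
Since $R/L\to0$, Gaussian covariance concentration [16] bounds the first term by $O(\sqrt R)$. It also gives $\widehat C_{\mathcal{II}}=(h_0^2+\sigma^2)I+o(1)$. The second term equals $\sigma\Gamma\widehat C_{\mathcal{II}}^{1/2}$, where $\Gamma$ has independent standard normal entries. By (3), in spectral norm,
$$M\Pi/\nu=\sqrt\tau\,x_{\mathcal U}f^\top+\Gamma\Pi+o(\sqrt N),\qquad f=\pm\Pi x_{\mathcal I}/\|\Pi x_{\mathcal I}\|_2 .$$

As $R=o(N)$, w.h.p. $\Gamma^\top\Gamma=NI+o(N)$ and $\|\Gamma^\top x_{\mathcal U}\|_2=o(N)$. So
$$(M\Pi)^\top M\Pi/(\nu^2N)=\tau ff^\top+\Pi+o(1),$$
and the top right singular vector is $\pm f+o(1)$. The top left singular vector is then proportional to $\sqrt\tau\,x_{\mathcal U}+\Gamma f$ plus a vector of norm $o(\sqrt N)$.

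The entries of $\Gamma f$ are independent standard normals, so the perturbation changes $o(N)$ signs. Since $|\mathcal I|=o(N)$, we get $P_e\to\Phi(-\sqrt\tau)$. ∎

### B.2 Plateaus

Let $\mu=\sqrt L\,h_0h_kd^{-k}$ and $r=\tau r_*(\beta)$, so that $\mu^2\sim2r\nu^2\log R$. For a threshold $b$ and a standard normal $g$, define
$$q=\mathbb E\psi_b(\nu g),\quad p=\mathbb E\psi_b(\mu+\nu g),\quad n=1+qR+pm,\quad \theta=\lambda^k(p-q)m .$$
Note that $p\ge q$. On $\mathcal U\times\mathcal I$ matrices we use the norm
$$\|X\|_\diamond=\sqrt{R/N}\,\|X\|_2+\max_\pm\|X\mathbf 1_{\mathcal I_\pm}\|_\infty+\frac RN\max_\pm\|X^\top\mathbf 1_{\mathcal U_\pm}\|_\infty .$$
It satisfies $\|X\Pi\|_\diamond\le2\|X\|_\diamond$. If $X$ has absolute row sums at most $a$ and absolute column sums at most $aN/R$, then $\|X\|_\diamond\le3a$.

**Proposition 1.** *W.h.p., for all integers $1\le b\le\log N$ with $qR\le d^2$,*
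$$\|M-q\mathbf 1\mathbf 1^\top-(p-q)d^k(\bar S_k)_{\mathcal{UI}}\|_\diamond=\tilde O(\sqrt n).$$

We prove this in Section B.3. Since $m\le\sqrt R$ and $\Pi x_{\mathcal I}-x_{\mathcal I}$ has entries $\tilde O(R^{-1/2})$, it implies
$$M\Pi=\frac\theta R\,x_{\mathcal U}x_{\mathcal I}^\top+E,\qquad\|E\|_\diamond=\tilde O(\sqrt n). \tag{8}$$
It also shows that every row sum of $M$ is $n+\tilde O(\sqrt n)$. Hence $1+\mathbf 1^\top M\mathbf 1/N$ and $n$ agree up to powers of $\log N$.

*Choice of threshold.* Let $\tau>1$ and $b_*=\lceil\nu\sqrt{2\min\{4r,1\}\log R}\,\rceil$. Gaussian tail estimates give two cases at $b_*$.

- If $r<1/4$, then $\beta<3/4$ and $r>\beta-1/2$. Here $q=R^{-4r+o(1)}$ and $p=R^{-r+o(1)}$. Both $pm=R^{1-\beta-r+o(1)}$ and $(pm)^2/(qR)=R^{1-2\beta+2r+o(1)}$ exceed $N^c$.
- If $r\ge1/4$, then $qR=R^{o(1)}$ and $pm=R^{1-\beta-(1-\sqrt r)_+^2+o(1)}$. The latter exceeds $N^c$, because $r>(1-\sqrt{1-\beta})^2$.

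In both cases $q=o(p)$ and $\theta^2\ge N^cn$. In particular $qR\le\theta^2\le d^2$, so (8) applies and $b_*$ satisfies (2). The selected threshold is at least $b_*$, so it too has $qR\le d^2$. At that threshold, (2) and (8) give $\|E\|_\diamond=o(\theta)$.

*Refinement.* By Wedin's theorem [17], the initial $\hat x_{\mathcal I}$ has a fraction $o(1)$ of errors, up to a global sign. Suppose the current fraction is $\varepsilon\le1/4$. Then
$$M\Pi\hat x_{\mathcal I}=\theta(1-2\varepsilon)x_{\mathcal U}+Ex_{\mathcal I}+E(\hat x_{\mathcal I}-x_{\mathcal I}).$$
The second term has entries $o(\theta)$, and the third has squared norm $o(\theta^2)\varepsilon N$. A wrong sign needs an entry of size at least $\theta/4$ in the third term. So $\hat x_{\mathcal U}$ has error fraction at most $\varepsilon/2$.

The same argument applies to the transpose, where the signal has size $\theta|\mathcal U|/R$. The error fraction halves at every update, so Step 5 ends with no errors. ∎

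### B.3 Proof of Proposition 1

We restrict $P_k$ and $\bar S_k$ to $\mathcal U\times\mathcal I$ and bound three terms.

*Paths.* Off the near pairs, $P_k=d^kS^k$. On them, $P_k-d^k\bar S_k$ has entries $\tilde O(1)$. By (4), (6) and the Schur test,
$$\|P_k-d^k\bar S_k\|_2=\tilde O(d^{k/2})=\tilde O(\sqrt{mN/R}).$$
With Lemma 2(b), this gives $(p-q)\|P_k-d^k\bar S_k\|_\diamond=\tilde O(p\sqrt m)=\tilde O(\sqrt n)$.

*Mean.* Condition on $(y_v^\ell)_\ell$ and put $\chi=\sum_\ell(y_v^\ell)^2/(LC_{vv})$. Row $v$ of $T$ is then Gaussian, with
$$\text{mean }\chi\sqrt L\,C_{v\mathcal I}\quad\text{and covariance }\chi(C_{vv}C_{\mathcal{II}}-C_{\mathcal Iv}C_{v\mathcal I}). \tag{9}$$
Since $L\ge d^2$, we have $\chi=1+\tilde O(1/d)$ except with probability $e^{-\log^4N}$. By (7), a regular entry then has mean $\mu P_k(v,s)+\tilde O(1/d+d^ke_{vs})$ and variance $\nu^2+\tilde O(1/d)$. Here $d^ke_{vs}=\tilde O(1/d+m/R)\le N^{-c}$.

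The function $\log\mathbb P(|u+\nu'g|>a)$ has derivatives $\tilde O(1)$ in $u,\nu',a$ when $|u|,a=O(\log N)$ and $\nu'$ is near $\nu$. Also $\psi_b(u)=\int_b^{b+1}\mathbf 1\{|u|>a\}\,da$. For regular pairs we obtain
$$\begin{aligned}\mathbb E[M_{vs}\mid y_v]&=\big(q+(p-q)P_k(v,s)\big)\big(1+\tilde O(1/d+d^ke_{vs})\big),\\ \mathbb P(|T_{vs}|>b\mid y_v)&=\tilde O\big(q+pP_k(v,s)\big).\end{aligned} \tag{10}$$
By Lemmas 2 and 3, the matrix $\mathbb EM-q\mathbf 1\mathbf 1^\top-(p-q)P_k$ has absolute row sums
$$\tilde O\big(1+qR/d+qm+pm(1/d+m/R)\big)=\tilde O(\sqrt n).$$
The leading $1$ accounts for irregular pairs, and we used $qR\le d^2$ and $m\le\min\{d,\sqrt R\}$. The column sums obey the same bound multiplied by $N/R$. So the $\diamond$-norm of this matrix is $\tilde O(\sqrt n)$.

*Fluctuation.* Let $Y$ be the $N\times L$ data matrix, and call an entry *active* if $|T_{vs}|>b$. We claim that the following hold except with probability $O(e^{-\log^3N})$:

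- (i) each row has $\tilde O(n)$ active entries, and each column has $\tilde O(nN/R)$;
- (ii) $\|Y_{\mathcal X,:}\|_2^2=\tilde O(L+|\mathcal X|)$ for every set of nodes $\mathcal X$.

Claim (ii) follows from the tail bound for the norm of a Gaussian matrix [16] and a union bound over $\mathcal X$.

For (i) we use [18, Theorem 1]. If a Gaussian vector $\xi$ has a correlation matrix of norm at most $K_0$, then
$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^{K_0}\big)^{1/K_0}\qquad\text{for all }f_i\ge0 .$$
The covariance in (9) is well conditioned, so $K_0=O(1)$. By (10), the number $a$ of active regular entries in row $v$ satisfies $\mathbb E[e^a\mid y_v]\le e^{\tilde O(n)}$. Markov's inequality and Lemma 2(c) give the row bound. Conditioning on $(y_s^\ell)_\ell$ gives the column bound in the same way.

The Maurey–Pisier inequality [19, Theorem 2.2] applies to a locally Lipschitz map $M$ of a centered Gaussian $Y$. For any norm, any $j\ge1$ and an independent copy $Y'$, it states that
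$$\mathbb E\|M-\mathbb EM\|^j\le(\pi/2)^j\,\mathbb E\|\mathrm DM(Y)[Y']\|^j .$$
With $\Psi=\psi_b'(T)$, the derivative here is $D_1+D_2$, where
$$D_1=\Psi\odot(Y'_{\mathcal U,:}Y_{\mathcal I,:}^\top)/\sqrt L,\qquad D_2=\Psi\odot(Y_{\mathcal U,:}Y_{\mathcal I,:}'^{\top})/\sqrt L .$$
The entries of $\Psi$ lie in $\{0,\pm1\}$ and vanish unless active. As $C\preceq O(1)I$, Jensen's inequality lets us replace $Y'$ by a constant multiple of a standard Gaussian matrix.

Condition on a $Y$ satisfying (i) and (ii), and note that $n\le3d^2=O(L)$. Then:

- the entries of $D_1$ and $D_2$ have variance $\tilde O(\Psi_{vs}^2)$;
- the rows of $D_1$ are independent, with covariance at most $\tilde O(1)\operatorname{diag}(\Psi_{v,:}^2)$;
- the columns of $D_2$ are independent, with covariance at most $\tilde O(N/R)\operatorname{diag}(\Psi_{:,s}^2)$.

Consequently, for $D\in\{D_1,D_2\}$,
$$\varsigma^2:=\max\{\|\mathbb EDD^\top\|_2,\|\mathbb ED^\top D\|_2\}=\tilde O(nN/R).$$
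The entries of $D\mathbf 1_{\mathcal I_\pm}$ have variance $\tilde O(n)$, and those of $D^\top\mathbf 1_{\mathcal U_\pm}$ have variance $\tilde O(nN^2/R^2)$. By [14, Theorem 1.5], $\mathbb P(\|D\|_2>u)\le Ne^{-u^2/2\varsigma^2}$. So for $j=\lceil\log N\rceil$, the conditional $L^j$ norm of $\|D\|_\diamond$ is $\tilde O(\sqrt n)$.

The unconditional $2j$-th moment is $e^{O(\log^2N)}$, so the exceptional event is negligible by Cauchy–Schwarz. Markov's inequality gives $\|M-\mathbb EM\|_\diamond=\tilde O(\sqrt n)$ with probability at least $1-1/N$. A union bound over $b$ completes the proof. ∎

## Appendix C: Proof of the Lower Bounds

Let $v$ be uniform in $\mathcal U$. Let $\mathcal F$ consist of $\mathcal I$, $v$, the graph $G-v$ and all labels except $x_v$. Given $\mathcal F$, the label $x_v$ is uniform.

Given any estimator, fix its global sign by a majority vote against the true labels of $\lceil\log N\rceil$ random nodes. The result errs at $v$ with probability at most $P_e+o(1)$, and w.h.p. the vote does not use $x_v$. It therefore suffices to bound the error of guessing $x_v$ from $\mathcal F$ and the data.

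### C.1 Reduction to One Gaussian Vector

Define $\kappa\in\mathbb R^{\mathcal I}$ by $\kappa_s=h_kd^{-k}P_k(v,s)+(\bar H_{k+1})_{vs}$.

**Proposition 2.** *There is a deterministic $\zeta\sim\sqrt L/\bar\sigma$ with the following property. Let $X=\zeta\kappa+g$ with $g\sim\mathcal N(0,I_R)$. Jointly with $(\mathcal F,x_v)$, the data can be simulated from $(\mathcal F,X)$ up to total variation error $o(1)$.*

*Proof.* Put $\Upsilon=(d^{-k}+1/N)R/N$. In both regimes $L\Upsilon=\tilde O(m)$. W.h.p. $v$ is in no near pair, and then Lemmas 2 and 3 give
$$\sum_{s\in\mathcal I}W_{vs}^2=\tilde O(\Upsilon),\qquad\|\kappa\|_2^2=\tilde O(\Upsilon).$$

*Step 1: remove $v$ from the other rows.* Let $H'$ be the filter on $G-v$. For $u\ne v$, only walks through $v$ contribute to $H_{us}-H'_{us}$, which is therefore $O(W_{uv}W_{vs})$. Since $\sum_{u\ne v}W_{uv}^2=O(1/d)$, the squares of these differences sum to $\tilde O(\Upsilon/d)$.

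Row $v$ of $HB$ differs from $\kappa^\top$ by row $v$ of $(H_{k+1}-\bar H_{k+1})B$. By Lemma 1, this matrix has squared Frobenius norm $\tilde O(N\Upsilon/d)$. So its random row $v$ has squared norm $\tilde O(\Upsilon/d)$ w.h.p.

Now replace (1) by
$$y_{-v}=H'Bz+w_{-v},\qquad y_v=\kappa^\top z+w_v .$$
Given the graph, the Kullback–Leibler divergence between the two laws of $(y^\ell,z^\ell)_\ell$ is $\tilde O(L\Upsilon/d)=\tilde O(m/d)=o(1)$.

*Step 2: simulate the other rows.* By (6) and Step 1, w.h.p. $\|H'B\|_2\le\omega:=|h_0|+1/\log N$. In the blind setting, put
$$\alpha=\frac{\omega}{\sqrt{\omega^2+\sigma^2}},\qquad \xi=\alpha(z+\sigma g'/\omega)\sim\mathcal N(0,I_R),$$
where $g'$ is an independent standard Gaussian vector. We can generate $y_{-v}$ as $H'B\xi/\alpha$ plus independent Gaussian noise of covariance $\sigma^2(I-H'BB^\top H'/\omega^2)$. In the informed setting, put $\alpha=1$ and $\xi=z$. In either setting it suffices to simulate the pairs $(y_v^\ell,\xi^\ell)$.

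*Step 3: reverse the regression.* Compare $(y_v,\xi)$ with the model
$$y_v\sim\mathcal N(0,\sigma^2),\qquad \xi=\alpha\kappa y_v/\sigma^2+\mathcal N(0,I_R).$$
Both covariances are well conditioned, and they differ by $O(\|\kappa\|_2^2)$ in Frobenius norm. For $L$ samples the divergence is thus $O(L\|\kappa\|_2^4)=\tilde O(m\Upsilon)=o(1)$.

In the new model, the vector $\mathbf y=(y_v^\ell)_\ell$ is independent of the graph. The component of $[\xi^1\cdots\xi^L]$ along $\mathbf y$ is $\alpha\|\mathbf y\|_2\kappa/\sigma^2+g$, and the orthogonal components are pure noise. Finally, $\|\mathbf y\|_2-\sigma\sqrt L$ is bounded in probability and $\|\kappa\|_2\to0$. So replacing $\|\mathbf y\|_2$ by $\sigma\sqrt L$ in this mean costs $o(1)$. Take $\zeta=\alpha\sqrt L/\sigma$. ∎

From now on we condition on $x_v$ and on a typical $\mathcal F$, for which Appendix A holds in $G-v$. The $A_{uv}$ are then independent Bernoulli variables with means $\frac dN(1+\lambda x_ux_v)$. Put $\bar\mu=\zeta h_kd^{-k}$.

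We use the following second-moment criterion. Suppose a random vector $\Delta$, independent of $g$, lies w.h.p. in a set $\mathcal E$, and
$$\sup_{\Delta'\in\mathcal E}\mathbb E\,e^{\langle\Delta,\Delta'\rangle}\le1+o(1). \tag{11}$$
Then $\Delta+g$ is at total variation distance $o(1)$ from $g$. Indeed, after conditioning $\Delta$ on $\mathcal E$, the $\chi^2$ divergence equals $\mathbb E\,e^{\langle\Delta,\Delta'\rangle}-1$ for two independent conditioned copies, and this is $o(1)$.

### C.2 Ramps

For $u\ne v$, let $\pi_u\in\mathbb R^{\mathcal I}$ count the paths of length $k-1$ in $G-v$ from $u$ to each source. Then $P_k(v,\cdot)=\sum_uA_{uv}\pi_u$. By Lemma 2, or trivially if $k=1$,
$$\|\pi_u\|_1=\tilde O(1),\qquad\sum_u\pi_u(s)\sim d^{k-1},\qquad\sum_ux_u\pi_u(s)\sim(\lambda d)^{k-1}x_s .$$
Hence $\mathbb EP_k(v,s)=\frac{d^k}N(1+\lambda^kx_vx_s+o(1))$, uniformly in $s$. Since $\zeta\sqrt R/N=O(1)$, in Euclidean norm
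$$\mathbb EX=\frac\zeta N\big(h_{\ge k}(1)\mathbf 1+h_{\ge k}(\lambda)x_vx_{\mathcal I}\big)+o(1).$$

We have $X-\mathbb EX=\Delta+g$, where $\Delta=\bar\mu\sum_u(A_{uv}-\mathbb EA_{uv})\pi_u$ and $\bar\mu^2\asymp R/m^2\le N^{-c}$. By the Schur test, the covariance $\Sigma$ of $\Delta$ has norm $\tilde O(\bar\mu^2d^k/N)=\tilde O(1/m)$. Markov's and Bernstein's inequalities show that w.h.p.
$$\|\Delta\|_2^2=\tilde O(R/m),\qquad\|\Delta\|_\infty\le N^{-c}.$$

For a fixed $\Delta'$ with these properties, $\langle\Delta,\Delta'\rangle$ is a sum of independent centered terms bounded by one. Therefore
$$\mathbb E\,e^{\langle\Delta,\Delta'\rangle}\le\exp(\Delta'^\top\Sigma\Delta')=\exp\big(\tilde O(R/m^2)\big)\to1 .$$
By (11), $X$ is within $o(1)$ of $\mathcal N(\mathbb EX,I)$ in total variation. The means for $x_v=\pm1$ are at distance $2\sqrt\tau+o(1)$. Every test for $x_v$ thus errs with probability at least $\Phi(-\sqrt\tau)-o(1)$. ∎

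### C.3 Plateaus

Here $\bar\mu^2\sim2\tau r_*(\beta)\log R$. The term $\bar H_{k+1}$ contributes to $X$ a vector of norm $\tilde O(m/\sqrt R)=o(1)$, which we discard.

Let $\mathcal B_u$ be the set of sources within distance $k-1$ of $u$ in $G-v$. Each source belongs to $O(d^{k-1})$ of these sets. Define
$$\mathcal S=\bigcup\{\mathcal B_u:\ A_{uv}=1,\ |\mathcal B_u|\le J\}.$$
If $k=1$, every $\mathcal B_u$ has at most one element. If $k\ge2$, averaging over $\mathcal I$ shows that some neighbor $u$ of $v$ has $|\mathcal B_u|>J$ with probability $O(d(m/d)^{J+1})$. This is $o(1)$ by the definition of $J$.

With Lemma 2(c), it follows that $P_k(v,\cdot)=\mathbf 1_{\mathcal S}$ on $\mathcal I$ w.h.p. It remains to show that $\bar\mu\mathbf 1_{\mathcal S}+g$ is within $o(1)$ of $g$ in total variation.

*Case $J=1$.* The events $\{s\in\mathcal S\}$ depend on disjoint sets of edges, so they are independent. Their probabilities are $O(d^k/N)=O(R^{-\beta})$. As $\tau<1$, we can choose $\beta'\in(1/2,\beta)$ and $r'$ with $\tau r_*(\beta)<r'<r_*(\beta')$.

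Start from the mixture in Fact 1 with parameters $(\beta',r')$. Replace each coordinate by a fresh standard normal with a suitable probability. Then multiply by $\bar\mu/\sqrt{2r'\log R}$ and add Gaussian noise to restore unit variance. These operations produce the law of $\bar\mu\mathbf 1_{\mathcal S}+g$ and preserve $\mathcal N(0,I)$. Fact 1 gives the claim.

*Case $J\ge2$.* Since $\mathbb E|\mathcal S|=O(m)$, w.h.p. $|\mathcal S|\le m\log N$. A fixed set $\mathcal S'$ of at most this size meets $\tilde O(md^{k-1})$ of the sets $\mathcal B_u$. Each of them enters $\mathcal S$ with probability at most $2d/N$, and then adds at most $J$ to $|\mathcal S\cap\mathcal S'|$. Hence
$$\mathbb E\,e^{\bar\mu^2|\mathcal S\cap\mathcal S'|}\le\Big(1+\frac{2d}{N}e^{J\bar\mu^2}\Big)^{\tilde O(md^{k-1})}\le\exp\big(R^{\,2J\tau r_*(\beta)+1-2\beta+o(1)}\big).$$
This tends to one when $\tau<\tau_0$, so (11) gives the claim.

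In both cases the law of $X$ is within $o(1)$ of $\mathcal N(0,I)$ for either value of $x_v$. Therefore $P_e\to1/2$. ∎
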